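# Agnostic Learning of Low-Rank Matrices from an Almost Linear Number of Entries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of an entrywise loss over $n\times n$ matrices of rank $r$ when the set of observed entries is arbitrary. Known efficient algorithms compete only with matrices of small norm, or need a well-conditioned objective. We give a deterministic algorithm that competes with every rank-$r$ matrix whose factors have $b$-bit entries. It handles every bounded quasiconvex loss, including the zero-one loss.

Fix the rank and the accuracy, and let $b=O(\log n)$. When the observed entries form a good enough expander, the algorithm runs in polynomial time and does not increase the rank. For every distribution over entries and labels and every $\alpha>0$, it learns agnostically from $n^{1+\alpha}$ examples in quasi-polynomial time. The main step rescales the unknown factors until their margins become constant, without ever finding the factors.

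## 1 Introduction

This paper concerns the problem

$$
\min_{A\in\mathcal A_{r,b}} R(A),\qquad R(A)=\frac1m\sum_{e=(i,j)\in E}\ell_e(A_{ij}). \tag{1}
$$

Here $E$ is a multiset of $m$ positions in an $n\times n$ matrix. The class $\mathcal A_{r,b}$ consists of the products $UV^T$ in which the rows of $U$ and $V$ lie in
$$\Omega=\{-2^b,\dots,2^b\}^r,\qquad b\ge1 .$$
Integrality is a normalization: fixed-point factors are handled by rescaling the argument of the loss.

Each loss $\ell_e:\mathbb Z\to[0,1]$ is rational-valued, efficiently computable and *quasiconvex*, meaning that its sublevel sets are intervals. This covers the squared, hinge and logistic losses of a clipped prediction, after scaling. It also covers truncated robust losses and the zero-one loss.

Shalev-Shwartz, Gonen and Shamir (2011) attacked rank-constrained minimization with a greedy algorithm, GECO, and derived a distribution-free guarantee for matrix completion. Their bounds depend on the trace norm of the competing matrix, or on a strong convexity parameter. Statistically, neither is needed: about $rn\log n$ examples suffice under every distribution (Srebro, Alon and Jaakkola, 2005). The question is whether low rank alone is also enough computationally.

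We show that it nearly is. Fix $r$, an accuracy $\epsilon$ and any $\alpha>0$, and let $b=O(\log n)$.

- If $E$ is a good enough expander, (1) can be solved to additive error $\epsilon$ in polynomial time, with output in $\mathcal A_{r,b}$. The required expansion is independent of $n$ and $b$ (Theorem 1).
- Under **every** distribution over positions and labels, $n^{1+\alpha}$ examples and quasi-polynomial time suffice to predict within $\epsilon$ of the best matrix in $\mathcal A_{r,b}$ (Theorem 2 and Corollary 1).
- For noiseless sign prediction, the sample bound extends to growing rank and polynomially small error (Theorem 3).

Since $\Omega(n)$ examples are necessary, the exponent of $n$ is essentially optimal. The best previous running time we know for this sample size is $\exp(\tilde O(n^{1-\alpha}))$. It comes from cutting the matrix into blocks and searching each block exhaustively.

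The idea is that a small margin carries information. Suppose that $\langle u_i,v_j\rangle$ is tiny, relative to $\|u_i\|\|v_j\|$, on most observed entries. Then $u_i$ is nearly orthogonal to the vectors of its neighbors, so their covariance identifies a direction in which the search region for $u_i$ can be contracted. If the observation graph has few large eigenvalues, the covariances of all rows can be guessed together with few bits. A potential function shows that $O(b)$ contractions produce a constant margin. Finally, every graph splits into a small number of layers made of graphs with few large eigenvalues.

We first describe and analyze the algorithm, and then apply it to matrix completion and to robust low-rank approximation.

### 1.1 Related work

The distribution-free bound for GECO is of order $n^{3/2}$ when the trace norm is of order $n$. Max-norm methods need a number of examples proportional to $n$ times the squared max-norm of the competitor (Srebro and Shraibman, 2005; Foygel and Srebro, 2011). Hazan, Kale and Shalev-Shwartz (2012) give related online bounds.

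These guarantees are polynomial in the magnitude of the competitor, or in the inverse margin, and rank does not control those quantities. Hatami, Hosseini and Lovett (2020) construct matrices of sign-rank three, with $O(\log n)$-bit factors, for which every realization in every dimension has margin $n^{-\Omega(1)}$. Our sample bounds involve only the logarithm of the magnitude.

Axiotis and Sviridenko (2021) analyze greedy and local search methods through a restricted condition number. Lin, Mirrokni and Woodruff (2026) give a conditional lower bound for this dependence in the sparse analogue. Under uniform sampling and incoherence, exact completion goes back to Candès and Recht (2009), and order-optimal sample bounds were obtained recently (Hariri, 2026; Yan et al., 2026). Completion on expanders has been studied under max-norm or incoherence assumptions (Heiman, Schechtman and Shraibman, 2014; Bhojanapalli and Jain, 2014). For fully observed matrices there are approximation schemes for entrywise losses (Ban et al., 2019; Anderson, Bakshi and Hopkins, 2026).

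Problem (1) is a constraint satisfaction problem with two variables per constraint and alphabet $\Omega$. Such problems are tractable on graphs with few large eigenvalues (Barak, Raghavendra and Steurer, 2011). There, however, "large" means larger than $\mathrm{poly}(\epsilon/|\Omega|)$, which gives nothing when $\Omega$ is large compared with the degree. Our main contribution is to make this threshold independent of the precision $b$.

We borrow several ideas. Enumeration of a top eigenspace comes from work on unique games (Kolla, 2011; Arora, Barak and Steurer, 2010). Our decomposition follows the template of the latter paper, combined with a set version of the usual iteration of hypercontractive inequalities. Lemmas 1 and 2 are variants of known threshold-rank arguments (Barak, Raghavendra and Steurer, 2011; Buhai et al., 2025).

The rescaling is inspired by Forster (2002) and by the rescaled perceptron of Dunagan and Vempala (2008). Those methods apply one linear map to given vectors. We need a separate map for each row and column, and the vectors are unknown.

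## 2 The RARE algorithm

We call the algorithm RARE, for Rescale And REfine. View $E$ as a bipartite multigraph whose vertices are the rows and columns that it touches. For a rational accuracy $\epsilon\in(0,1]$, set

$$
d=r+1,\quad K=2\lceil 4/\epsilon\rceil,\quad \delta=\frac{\epsilon}{4K},\quad
\zeta=\frac1{8d^3},\quad J=\Big\lceil\frac2\zeta\ln\frac1\delta\Big\rceil,\quad q=(17d^2)^{dJ}.
$$

Write $W=2^b$, and $\bar x=(x,1)\in\mathbb R^d$ for $x\in\Omega$. Logarithms written $\log$ are to base two.

**Tests.** We first replace each loss by $K$ sign tests. For $k=1,\dots,K/2$, the integers $t\in[-rW^2,rW^2]$ with $\ell_e(t)\le 2k/K$ form an interval $[t_1,t_2]$. Attach to $e$ two tests, with odd thresholds $\theta=2t_1-1$ and $\theta=2t_2+1$. If the interval is empty, use $\theta=1$ twice.

A test $\tau$ with threshold $\theta$ has the matrix $N_\tau=\mathrm{diag}(2,\dots,2,-\theta)$. Its outcome on $x,y\in\Omega$ is the sign of the nonzero integer
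$$\bar x^TN_\tau\bar y=2\langle x,y\rangle-\theta .$$
Two pairs with the same outcomes on all tests of $e$ lie in the same sublevel sets, so their losses differ by at most $\epsilon/4$.

**Cells.** A *system* assigns to each vertex a partition of $\Omega$ into cells. Let $\tau$ be a test at $(i,j)$, let $c$ be a cell of $i$, and let $c'$ be a cell of $j$. The triple $(\tau,c,c')$ is *closed* if the outcome is constant on $c\times c'$, and *open* otherwise.

We seek a system with few cells in which almost every test is closed at the cells of an optimal solution. It is then enough to keep one vector from each cell.

**Frames.** A *frame* assigns an invertible $d\times d$ matrix $S_{p,c}$ to each cell $c$ of each vertex $p$. It defines

$$
M_\tau(c,c')=\frac{S_{i,c}^TN_\tau S_{j,c'}}{\|S_{i,c}^TN_\tau S_{j,c'}\|_F},
\qquad
a_p(x)=\frac{S_{p,c}^{-1}\bar x}{\|S_{p,c}^{-1}\bar x\|}\quad(x\in c). \tag{2}
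$$

For $x\in c$ and $y\in c'$, the number $a_i(x)^TM_\tau(c,c')a_j(y)$ is a positive multiple of $\bar x^TN_\tau\bar y$. We call its absolute value the *margin*. A change of frame alters margins but preserves outcomes. When the margin is large, a coarse approximation of $a_i(x)$ and $a_j(y)$ determines the outcome.

The algorithm uses two procedures, both specified in Appendix A.1. **Rescale** lists frames, one of which gives a large margin to a constant fraction of the tests that are open at an optimal solution. **Choose** approximately minimizes $R$ when each vertex has at most $q$ candidate vectors.

> **Algorithm 1: RARE**
>
> 1. **Input:** $E$, losses $(\ell_e)$, rank $r$, precision $b$, accuracy $\epsilon$.
> 2. Let $\mathcal L$ contain only the system in which every vertex has the single cell $\Omega$.
> 3. **Repeat** $J$ times:
>    - For every system in $\mathcal L$ and every frame that Rescale lists for it, form a new system. Split each cell of each vertex $p$ according to the grid cube of side $1/(8d^2)$ that contains $a_p(x)$.
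>    - Replace $\mathcal L$ by the list of new systems.
> 4. For every system in $\mathcal L$, take one vector from each cell and run Choose.
> 5. **Output** the best matrix found.

A round splits a cell into at most $(17d^2)^d$ parts, so no vertex ever has more than $q$ cells.

### 2.1 A layered variant

RARE is fast only on graphs with few large eigenvalues. Some restriction is unavoidable for an output of rank $r$. Given a graph, create one row per edge, with labels $+1$ and $-1$ in the columns of its two endpoints. For $r=1$ and the zero-one loss, (1) is then Max-Cut, which is NP-hard to approximate within some constant (Håstad, 2001). For general $E$ we therefore allow a richer output.

A *layer* consists of a matrix in $\mathcal A_{r,b}$ and a coloring of the rows and columns with at most $2n$ colors. A sequence of layers defines a *layered matrix*. Its $(i,j)$ entry is taken from the first layer in which row $i$ and column $j$ have the same color, and is $0$ if there is no such layer. A layer is described by $O(n(rb+\log n))$ bits.

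Layered RARE finds vertex-disjoint induced subgraphs with few large eigenvalues (Lemma 4). It runs RARE on each, and uses their vertex sets as the color classes of one layer. It then deletes the covered entries and repeats.

## 3 Analysis

We state two competitive guarantees. Their proofs are in the appendix.

**Definition 1 (threshold rank).** Let $P$ be the transition matrix of the simple random walk on $E$. For $\lambda\in(0,1)$, let $T_\lambda(E)$ be the number of eigenvalues of $P$ that exceed $\lambda$.

Thus $T_\lambda(E)=1$ when the second largest eigenvalue is at most $\lambda$.

**Theorem 1.** *There is an absolute constant $C$ for which the following holds. Let $Q=(2/\epsilon)^{Cr^5}$ and $T=T_{1/Q}(E)$. RARE runs in time $\mathrm{poly}(m,n)\,2^{QbT}$ and returns $A\in\mathcal A_{r,b}$ such that $R(A)\le R(\bar A)+\epsilon$ for all $\bar A\in\mathcal A_{r,b}$.*

The second theorem places no condition on $E$.

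**Theorem 2.** *For every $E$ and every $\rho\in(0,1]$, Layered RARE returns a matrix $A$ with at most $m^\rho/\rho$ layers such that $R(A)\le R(\bar A)+\epsilon$ for all $\bar A\in\mathcal A_{r,b}$. Its running time is*
$$
\mathrm{poly}(m,n)\cdot\exp\Big(b\,(\log 4m)^{O(r^5\rho^{-2}\log(2/\epsilon))}\Big).
$$

## 4 Application I: Matrix Completion

Examples $(i,j,y)$ are drawn independently from an unknown distribution $\mathcal D$. The risk of a matrix is
$$F(A)=\mathbb E_{\mathcal D}\,\ell(A_{ij},y),$$
where each $\ell(\cdot,y)$ is quasiconvex with values in $[0,1]$. We assume nothing about $\mathcal D$. In particular, which entries are observed may depend on the matrix that we want to learn.

### 4.1 Analysis

**Corollary 1.** *Let $\alpha\in(0,1]$ and*
$$
m=\Big\lceil\Big(\frac{C\,n\,(rb+\log n)}{\alpha\,\epsilon^2}\Big)^{1+\alpha}\Big\rceil
$$
*for a sufficiently large absolute constant $C$. From $m$ examples, Layered RARE finds $A$ such that, with probability at least $1-e^{-n}$,*
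$$F(A)\le\min_{\bar A\in\mathcal A_{r,b}}F(\bar A)+\epsilon .$$
*For fixed $r,\epsilon,\alpha$ and $b\le\mathrm{polylog}(n)$, the running time is $\exp(\mathrm{polylog}(n))$.*

**Proof.** Put $\rho=\alpha/(1+\alpha)$. Let $\mathcal H$ be the set of matrices with at most $m^\rho/\rho$ layers. It contains $\mathcal A_{r,b}$, and
$$\ln|\mathcal H|=O\big(m^\rho n(rb+\log n)/\rho\big).$$
Our choice of $m$ gives $2|\mathcal H|e^{-m\epsilon^2/8}\le e^{-n}$. By Hoeffding's inequality, $|F-R|\le\epsilon/4$ throughout $\mathcal H$ with the stated probability. Now apply Theorem 2 with accuracy $\epsilon/2$. ∎

For $\ell(t,y)=\mathbf 1[yt\le0]$, this is agnostic learning of the sign patterns of $\mathcal A_{r,b}$, with error $\mathrm{OPT}+\epsilon$.

Real competitors are covered for Lipschitz losses. Let $\bar A$ have rank at most $r$ and entries bounded by $\Lambda\ge1$. Expressing its rows in a basis of rows of maximum volume gives $\bar A=UV^T$ with $|U_{ik}|\le1$ and $|V_{jk}|\le\Lambda$. Rounding the factors toward zero to multiples of $\epsilon/(4r\Lambda)$ changes each entry by at most $\epsilon/2$. Hence $b=O(\log(2r\Lambda/\epsilon))$ suffices. By comparison, the max-norm sample bound for this class is of order $rn\Lambda^2$, which is vacuous once $\Lambda\ge\sqrt n$.

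Without label noise, the dependence on rank and accuracy is much better.

**Theorem 3.** *Suppose that for some $\bar A\in\mathcal A_{r,b}$ the label is $+1$ when $\bar A_{ij}>0$ and $-1$ otherwise. For every $\alpha\in(0,1]$, a sample of size*
$$m=\big(n\cdot\mathrm{poly}(r,b,\log n,1/\alpha)/\epsilon\big)^{1+\alpha}$$
*suffices to find a classifier of error at most $\epsilon$, with probability at least $1-e^{-n}$, in time*
$$\mathrm{poly}(m)\cdot\exp\big(b\,(\log 4m)^{O(\alpha^{-2}\log 2r)}\big).$$

For fixed $r,\alpha$ and polylogarithmic $b$, this time is quasi-polynomial even when $\epsilon=1/\mathrm{poly}(n)$. It remains $\exp(n^{o(1)})$ for every rank $r=n^{o(1/\log\log n)}$.

## 5 Application II: Robust Low-Rank Matrix Approximation

Suppose that we observe values $Y_e$ for $e\in E$, and that an unknown subset of them is arbitrarily corrupted. A convex loss still lets one large outlier dominate the objective. A more robust objective counts the entries that are not fitted within a tolerance $\Delta\ge0$:
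$$
\mathrm{out}(A)=\frac1m\,\big|\{e=(i,j)\in E:\ |A_{ij}-Y_e|>\Delta\}\big| .
$$
Each summand is quasiconvex, so Theorem 1 applies without smoothing.

**Corollary 2.** *Suppose that the second largest eigenvalue of the random walk on $E$ is at most $1/Q$. For all data $Y$, RARE finds $A\in\mathcal A_{r,b}$ with*
$$\mathrm{out}(A)\le\min_{\bar A\in\mathcal A_{r,b}}\mathrm{out}(\bar A)+\epsilon$$
*in time $\mathrm{poly}(m,n)\,2^{Qb}$.*

Expanders of degree $O(Q^2)$ meet the condition. The outliers may be placed adversarially and may be a majority of the entries. The ratio of $\Delta$ to the size of the entries has no effect on the required expansion. Corollary 1 gives the corresponding prediction guarantee under arbitrary sampling.

## 6 Discussion

For entrywise losses, fixed rank and polylogarithmic precision suffice for agnostic learning from almost linearly many examples in quasi-polynomial time. The same conclusion covers latent-variable models whose score is a fixed polynomial in a bounded number of row and column features, such as a squared distance, since those scores have bounded rank.

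The results have limits. Under arbitrary sampling the running time is not polynomial, and the predictor is layered rather than of rank $r$. The time is exponential in $b$, so sign patterns that require very high precision are not handled efficiently. The constants are far too large for practical use. We leave open whether polynomial time is possible with $n^{1+\alpha}$ examples, and whether the dependence on $b$ can be removed.

## References

- Anderson, Bakshi and Hopkins. Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699, 2026.
- Arora, Barak and Steurer. Subexponential algorithms for unique games and related problems. FOCS, 2010.
- Axiotis and Sviridenko. Local search algorithms for rank-constrained convex optimization. ICLR, 2021.
- Ban, Bhattiprolu, Bringmann, Kolev, Lee and Woodruff. A PTAS for $\ell_p$-low rank approximation. SODA, 2019.
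- Barak, Raghavendra and Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS, 2011.
- Bhojanapalli and Jain. Universal matrix completion. ICML, 2014.
- Buhai, Hua, Steurer and Vári-Kakas. Finding colorings in one-sided expanders. FOCS, 2025.
- Candès and Recht. Exact matrix completion via convex optimization. Found. Comput. Math., 2009.
- Dunagan and Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. Math. Program., 2008.
- Forster. A linear lower bound on the unbounded error probabilistic communication complexity. JCSS, 2002.
- Foygel and Srebro. Concentration-based guarantees for low-rank matrix reconstruction. COLT, 2011.
- Freund and Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. JCSS, 1997.
- Hariri. Optimal matrix completion. arXiv:2611.40571, 2026.
- Håstad. Some optimal inapproximability results. JACM, 2001.
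- Hatami, Hosseini and Lovett. Sign rank vs discrepancy. CCC, 2020.
- Hazan, Kale and Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. COLT, 2012.
- Heiman, Schechtman and Shraibman. Deterministic algorithms for matrix completion. Random Structures & Algorithms, 2014.
- Kolla. Spectral algorithms for unique games. Computational Complexity, 2011.
- Lin, Mirrokni and Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
- Shalev-Shwartz, Gonen and Shamir. Large-scale convex minimization with a low-rank constraint. ICML, 2011.
- Srebro, Alon and Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. NIPS 17, 2005.
- Srebro and Shraibman. Rank, trace-norm and max-norm. COLT, 2005.
- Yan, Cao, Tong, Zhang, Lu, Hu and Zhou. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894, 2026.

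## A Proofs

### A.1 Proof of Theorem 1

Let $\pi(p)=\deg(p)/(2m)$. For edge weights $\kappa\in[-1,1]^E$, define
$$
(P_\kappa f)(p)=\frac1{\deg p}\sum_{e=\{p,p'\}}\kappa_e\,f(p').
$$
This operator is a self-adjoint contraction on $L^2(\pi)$. We write $\mathbb E_i$ for the average over the row $i$ of a uniformly random entry of $E$.

The first lemma lets us guess $P_\kappa f$ without knowing $f$.

**Lemma 1.** *Let $0<\xi<1$ and $T=T_{\xi^2/32}(E)$. Given $\kappa$, one can list $2^{O(T/\xi^3)}$ functions, in time $\mathrm{poly}(m)2^{O(T/\xi^3)}$, with the following property. For every $f$ with values in $[-1,1]$, some listed $g$ has $\|g-P_\kappa f\|_{L^2(\pi)}\le\xi$. In particular, $\mathbb E_i|g(i)-P_\kappa f(i)|\le2\xi$, and the same holds for columns.*

**Proof.** Put $\lambda=\xi/4$. Let $f_1,\dots,f_s$ be orthonormal eigenfunctions of $P_\kappa$ with eigenvalues above $\lambda$. Define
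$$\phi(p)=s^{-1/2}(f_1(p),\dots,f_s(p)),\qquad Z(p)=\frac{\phi(p)\phi(p)^T}{\|\phi(p)\|},$$
reading $0/0$ as $0$. Then $\mathbb E_\pi\|Z\|_F^2=\mathbb E_\pi\|\phi\|^2=1$.

For a random edge $\{p,p'\}$ we have $\mathbb E|\langle\phi(p),\phi(p')\rangle|\ge\lambda$ and $\mathbb E\|\phi(p)\|\|\phi(p')\|\le1$. By Cauchy–Schwarz,
$$
\langle Z,PZ\rangle=\mathbb E\,\frac{\langle\phi(p),\phi(p')\rangle^2}{\|\phi(p)\|\|\phi(p')\|}\ \ge\ \lambda^2 .
$$

For any unit $g\in L^2(\pi)$, Bessel's inequality for $f_1,\dots,f_s$ gives
$$
\|\mathbb E_\pi[gZ]\|_F^2\le\frac1s\sum_{k=1}^s\mathbb E_\pi\frac{g^2\phi_k^2}{\|\phi\|^2}\le\frac1s .
$$
Expanding $Z$ in an eigenbasis of $P$ yields $\lambda^2\le T/s+\lambda^2/2$, so $s\le2T/\lambda^2$. The same argument applies to $-\kappa$. Hence $P_\kappa$ has at most $64T/\xi^2$ eigenvalues of absolute value above $\xi/4$.

A numerical eigendecomposition therefore gives an operator of at most this rank within $\xi/2$ of $P_\kappa$ in operator norm. List a $\xi/2$-net of the ball of radius $2$ in its range. The net has $(O(1)/\xi)^{64T/\xi^2}$ points. The last claim holds because the rows have total $\pi$-measure $1/2$. ∎

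Below, to *guess* $P_\kappa f$ means to branch over this list. The analysis follows the branch in which every guess is accurate.

**Lemma 2 (Choose).** *Suppose that each vertex has $q$ options and each edge has a cost in $[0,1]$ for each pair of options. With $q^2$ guesses at accuracy $\xi$, one can find an assignment whose average cost is within $4\xi q^2$ of the minimum.*

**Proof.** Fix an optimal assignment $c^*$. Let $\Gamma_i(c)$ be the average cost of the edges of row $i$ when that row takes option $c$ and the columns follow $c^*$. For each $c$, this function of $i$ is a sum of $q$ functions $P_\kappa f$, with known $\kappa$ and with $f(j)=\mathbf 1[c_j^*=c']$.

Guessing them gives $\tilde\Gamma$ with $\mathbb E_i\max_c|\tilde\Gamma_i(c)-\Gamma_i(c)|\le2\xi q^2$. Let each row minimize $\tilde\Gamma_i$. Against the optimal columns, this loses at most $4\xi q^2$. Then let each column respond optimally to the chosen rows, which cannot increase the cost. Return the best assignment over all branches. ∎

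We now come to the key lemma. Fix a system with at most $q$ cells per vertex, and a competitor $\bar A$ with factor vectors $x_p^*\in\Omega$. Let $c_p^*$ be the cell of $x_p^*$. Let $\mathcal U$ be the set of tests $\tau$ for which $(\tau,c_i^*,c_j^*)$ is open, and let $\mathbb E_{\mathcal U}$ denote the average over $\mathcal U$. For a given frame, abbreviate
$$
S_p=S_{p,c_p^*},\quad a_p=a_p(x_p^*),\quad M_\tau=M_\tau(c_i^*,c_j^*),\quad \gamma_\tau=|a_i^TM_\tau a_j|\in(0,1].
$$
The lemma holds for all positive integers $q,K$, all $\delta\in(0,1]$, and any known rule for declaring triples open.

**Lemma 3 (Rescale).** *Let $\xi=\zeta\delta/(36q^2d^4)$ and $T=T_{\xi^2/32}(E)$. Without knowing $\bar A$, one can list $2^{bT\,\mathrm{poly}(1/\xi)}$ frames, in time $\mathrm{poly}(m)\,2^{bT\,\mathrm{poly}(1/\xi)}$, with the following property. Whenever $\mathcal U$ contains at least a $\delta$ fraction of the tests, some listed frame has $\mathbb E_{\mathcal U}\gamma_\tau^2>\zeta$.*

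**Proof.** Put $\eta=\zeta/(20d^2)$, and start with every $S_{p,c}$ equal to the identity. A *move* selects one side, either the rows or the columns, and on that side sets
$$S_{p,c}\leftarrow S_{p,c}(I-\eta H_{p,c}),$$
where $H_{p,c}$ has entries in $[-1,1]$. Since $\|\eta H_{p,c}\|\le\eta d\le1/2$ in operator norm, the matrices stay invertible.

We track the potential $\Psi=\mathbb E_{\mathcal U}\ln(1/\gamma_\tau)\ge0$. By (2),
$$
\ln\frac1{\gamma_\tau}=\ln\|S_i^TN_\tau S_j\|_F+\ln\|S_i^{-1}\bar x_i^*\|+\ln\|S_j^{-1}\bar x_j^*\|-\ln|(\bar x_i^*)^TN_\tau\bar x_j^*| .
$$
The last term does not depend on the frame, and its argument is at least $1$. Also $\|N_\tau\|_F\le5dW^2$ and $\|\bar x\|^2\le dW^2$. So initially $\Psi\le\ln(5d^2W^4)$.

We show that if $\mathbb E_{\mathcal U}\gamma_\tau^2\le\zeta$, then some move from a short list decreases $\Psi$ by $\eta\zeta/2$.

*Step 1: the effect of a move.* Consider a row move. Write $H_i=H_{i,c_i^*}$ and $s=\eta d$. Using $\ln z\le(z^2-1)/2$,
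$$
\ln\|(I-\eta H_i^T)M_\tau\|_F\le-\eta\langle H_i,M_\tau M_\tau^T\rangle+s^2/2 .
$$
Next, $(I-\eta H_i)^{-1}a_i=a_i+\eta H_ia_i+w$, where $\|w\|\le2s^2$ and $\|\eta H_ia_i+w\|\le2s$. Therefore
$$
\ln\|(I-\eta H_i)^{-1}a_i\|\le\eta\,a_i^TH_ia_i+4s^2 .
$$
Column moves are symmetric. Let $p$ be the endpoint of $\tau$ on the side that moves, and put
$$
G_\tau=\begin{cases}a_ia_i^T-M_\tau M_\tau^T&\text{for a row move,}\\ a_ja_j^T-M_\tau^TM_\tau&\text{for a column move.}\end{cases}
$$
Since $5s^2=\eta\zeta/4$, we obtain
$$
\Psi_{\rm new}-\Psi\le\eta\,\mathbb E_{\mathcal U}\langle H_p,G_\tau\rangle+\eta\zeta/4. \tag{3}
$$
Note that $-I\preceq G_\tau\preceq I$, so the entries of $G_\tau$ lie in $[-1,1]$.

*Step 2: a good move exists.* Define the conditional averages
$$
H_i^*=\mathbb E_{\mathcal U}[M_\tau a_ja_j^TM_\tau^T\mid i],\qquad
H_j^*=\mathbb E_{\mathcal U}[M_\tau^TM_\tau\mid j],
$$
and set them to zero at vertices that meet no test of $\mathcal U$. They are positive semidefinite with trace at most one. Put $\nu=\mathbb E_{\mathcal U}\|M_\tau a_j\|^2$. We use the inequality $\|H\|_F^2\ge(\mathrm{tr}H)^2/d$.

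At every column that meets $\mathcal U$ we have $\mathrm{tr}H_j^*=1$. So for a column move,
$$
\mathbb E_{\mathcal U}\langle H_j^*,G_\tau\rangle=\nu-\mathbb E_{\mathcal U}\|H_j^*\|_F^2\le\nu-1/d .
$$
For rows, $\mathbb E_{\mathcal U}[M_\tau M_\tau^T\mid i]\succeq H_i^*\succeq0$ and $\mathbb E_{\mathcal U}\mathrm{tr}H_i^*=\nu$. So for a row move,
$$
\mathbb E_{\mathcal U}\langle H_i^*,G_\tau\rangle\le\mathbb E_{\mathcal U}\gamma_\tau^2-\mathbb E_{\mathcal U}\|H_i^*\|_F^2\le\zeta-\nu^2/d .
$$
If $\nu\le1/(2d)$, the first bound is at most $-\zeta$. Otherwise $\nu^2/d>2\zeta$, and the second bound is at most $-\zeta$. Thus, on one of the two sides,
$$
\mathbb E_{\mathcal U}\langle H_p^*,G_\tau\rangle\le-\zeta. \tag{4}
$$

*Step 3: the good move can be guessed.* Number the cells of each vertex by integers in $[q]$. Let $o_\tau(c,c')$ indicate that $(\tau,c,c')$ is open, and treat terms involving unused numbers as zero. For every row $i$ and every $c\in[q]$, put
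$$
\mu_{i,c}=\frac1{K\deg i}\sum_\tau o_\tau(c,c_j^*),\qquad
h_{i,c}=\frac1{K\deg i}\sum_\tau o_\tau(c,c_j^*)\,M_\tau(c,c_j^*)\,a_ja_j^T\,M_\tau(c,c_j^*)^T .
$$
The sums run over the tests in row $i$, and $j$ denotes the column of $\tau$. At the true cell $c=c_i^*$ we have $h_{i,c}=\mu_{i,c}H_i^*$.

Fix $c$. As a function of $i$, the $(k,l)$ entry of $h_{i,c}$ is the sum over $(c',k',l')\in[q]\times[d]^2$ of $P_\kappa f$, where
$$
\kappa_e=\frac1K\sum_{\tau\text{ at }e}o_\tau(c,c')\,M_\tau(c,c')_{kk'}\,M_\tau(c,c')_{ll'},\qquad
f(j)=\mathbf 1[c_j^*=c']\,(a_j)_{k'}(a_j)_{l'} .
$$
The weights $\kappa$ are rational, lie in $[-1,1]$, and are known to the algorithm. Only $f$ depends on $\bar A$, and it also lies in $[-1,1]$. Similarly, $\mu_{i,c}$ is a sum of $q$ functions of this form.

Guess all these functions, at most $2q^2d^4$ in total, to obtain $\tilde\mu$ and $\tilde h$. For a fixed $c$, each scalar has mean absolute error at most $2\xi qd^2$ under $\mathbb E_i$. Summing over $c$, its mean absolute error at the true cell is at most $2\xi q^2d^2$.

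For each $i,c$ and each matrix entry, let the entry of $H_{i,c}$ be a number $z\in\xi\mathbb Z\cap[-1,1]$ that minimizes $|z\tilde\mu-\tilde h|$. At the true cell, let $z^*\in[-1,1]$ be the corresponding entry of $H_i^*$. Comparing $z$ with a grid point within $\xi$ of $z^*$ gives
$$
\mu\,|z-z^*|=|z\mu-h|\le\xi+2|\tilde\mu-\mu|+2|\tilde h-h| .
$$
The right side has mean at most $9\xi q^2d^2$. Moreover, $\mathbb E_i\,\mu_{i,c_i^*}$ is the fraction of tests in $\mathcal U$, which is at least $\delta$. Summing over the $d^2$ entries,
$$
\mathbb E_{\mathcal U}\sum_{k,l}|(H_p-H_p^*)_{kl}|\le9\xi q^2d^4/\delta=\zeta/4. \tag{5}
$$
For columns, use $M_\tau^TM_\tau$ in the definition of $h$, and $f(i)=\mathbf 1[c_i^*=c']$. Each scalar is then a sum of only $q$ functions, so (5) holds again.

*Step 4: termination.* By (3), (4) and (5), the right side and accurate guesses decrease $\Psi$ by at least $\eta\zeta/2$. Since $\Psi\ge0$, a frame with $\mathbb E_{\mathcal U}\gamma_\tau^2>\zeta$ is reached within
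$$L=\big\lceil2\ln(5d^2W^4)/(\eta\zeta)\big\rceil\le b\cdot\mathrm{poly}(d)$$
moves.

Rescale explores both sides and all guesses to depth $L$, and lists every frame that it visits. Each move has $2^{T\,\mathrm{poly}(1/\xi)}$ branches. Each frame matrix is a product of at most $L$ matrices from a fixed rational grid, so it has $b\cdot\mathrm{poly}(1/\xi)$ bits. ∎

We can now prove the theorem. Fix $\bar A$, and take a system in which at least a $\delta$ fraction of the tests are open at its cells. In the frame given by Lemma 3, at least a $\zeta/2$ fraction of these tests satisfy
$$\gamma_\tau>\sqrt{\zeta/2}=\frac1{4d^{3/2}} .$$
The cubes in Algorithm 1 have diameter $1/(8d^{3/2})$. Replacing $a_i$ and $a_j$ by unit vectors from the same cubes changes $a_i^TM_\tau a_j$ by at most $1/(4d^{3/2})$. Hence all these tests are closed after the split.

Closed tests stay closed under refinement, and $(1-\zeta/2)^J\le\delta$. So in some final system, at most a $\delta$ fraction of the tests are open at the cells of $\bar A$. At most a $K\delta=\epsilon/4$ fraction of the entries then carry an open test.

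Replace each $x_p^*$ by the representative of its cell. On all the other entries the loss changes by at most $\epsilon/4$, so $R$ increases by at most $\epsilon/2$. Run Choose with the $\xi$ of Lemma 3, repeating options if a vertex has fewer than $q$. It loses at most a further $4\xi q^2\le\epsilon/2$.

For the running time, both $q$ and $1/\xi$ are $(2/\epsilon)^{O(r^5)}$. Cells are stored explicitly, and openness is checked by enumerating $\Omega^2$, which has $2^{O(rb)}$ elements. The $J$ rounds generate $2^{bT\,\mathrm{poly}(1/\xi)}$ systems. Taking $C$ large enough, in particular so that $1/Q\le\xi^2/32$, gives the stated bound. ∎

### A.2 Proof of Theorem 2

**Lemma 4.** *Let $\lambda\in(0,1)$ and $\rho\in(0,1]$. In any multigraph with $m$ edges one can find, in time $\mathrm{poly}(m,1/\rho,\log(2/\lambda))$, vertex-disjoint induced subgraphs that together contain at least $m^{1-\rho}$ edges and that each satisfy*
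$$T_\lambda\le(\log4m)^{O(\rho^{-2}\log(2/\lambda))}.$$

**Proof.** We use induction on $m$, discarding isolated vertices throughout. Put
$$\sigma=\rho/8,\qquad t=\lceil\sigma^{-1}\log\log4m\rceil .$$
Let $\beta_0$ be the largest power of two not exceeding $(\lambda/2)^{t/\sigma}$. For $s\ge0$, let $\theta_s$ be the largest power of two not exceeding $\beta_s^\sigma$, and set $\beta_{s+1}=\beta_s\theta_s$. Since $(1+\sigma)^t\ge\log4m$, we have $\beta_t\le1/(4m)$.

For each vertex $p$, compute the sets
$$
B_0=\{p':P^t(p,p')>\pi(p')/\beta_0\},\qquad
B_{s+1}=\{p':(P\mathbf 1_{B_s})(p')\ge\theta_s\}.
$$
Note that $\pi(B_0)\le\beta_0$.

*Case 1: for every $p$ and every $s\le t$, $\pi(B_s)\le\beta_s$.* Each vertex has measure at least $1/(2m)$, so $B_t$ is empty. Iterating $P\mathbf 1_{B_s}\le\theta_s+\mathbf 1_{B_{s+1}}$ gives
$$P^t(p,B_0)\le t\theta_0\le\lambda^t/2 .$$

Write $P^t=P'+P''$, where $P''$ retains the entries with $P^t(p,p')>\pi(p')/\beta_0$. By reversibility, both parts are self-adjoint on $L^2(\pi)$. The row sums of $P''$ are at most $\lambda^t/2$, and hence so is its operator norm. The squared Hilbert–Schmidt norm of $P'$ is
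$$
\sum_{p,p'}\frac{\pi(p)P'(p,p')^2}{\pi(p')}\le\frac1{\beta_0}.
$$
Every unit eigenfunction $f$ of $P$ with eigenvalue above $\lambda$ has $\|P'f\|\ge\lambda^t/2$. Thus $T_\lambda\le4/(\beta_0\lambda^{2t})$, which is within the claimed bound. Return the whole graph.

*Case 2: for some $p$ and some $s<t$, $\pi(B_s)\le\beta_s$ but $\pi(B_{s+1})>\beta_s\theta_s$.* Let $X=B_s\cup B_{s+1}$. Let $v=2m\pi(X)$ be its total degree, and let $w$ be the number of edges inside it.

Markov's inequality gives $\pi(B_{s+1})\le\beta_s/\theta_s$, so
$$v/m\le4\beta_s/\theta_s\le8\beta_s^{7/8}.$$
Also, $w/m\ge\theta_s\pi(B_{s+1})$ and $\pi(X)\le2\pi(B_{s+1})/\theta_s$. Since $\beta_s^\sigma\le1/4$,
$$
\frac wv\ \ge\ \frac{\theta_s^2}4\ \ge\ \frac{\beta_s^{2\sigma}}{16}\ \ge\ 8\beta_s^{7\sigma}\ \ge\ \Big(\frac vm\Big)^\rho .
$$
As $w\le v/2$, this implies $0<v<m$.

Recurse on the subgraphs induced by $X$ and by its complement. Both have fewer than $m$ edges, and the second has at least $m-v$. The number of retained edges is at least
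$$
w^{1-\rho}+(m-v)^{1-\rho}\ \ge\ w\,v^{-\rho}+(m-v)\,m^{-\rho}\ \ge\ m^{1-\rho}.
$$
Each split partitions the vertex set, so there are $O(m)$ recursive calls. ∎

Apply Lemma 4, with $\lambda=1/Q$, to the entries that are not yet covered. Run RARE on each subgraph. The subgraphs are vertex-disjoint, so their factor vectors combine into one matrix of $\mathcal A_{r,b}$. Give each subgraph one color, and give every other row or column a color of its own.

Because the subgraphs are induced, the entries of $E$ that use this layer are exactly the newly covered ones. Theorem 1 applies to each subgraph, and averaging over all subgraphs in all layers gives $R(A)\le R(\bar A)+\epsilon$.

If $k$ entries are uncovered before a layer, at most $k-k^{1-\rho}$ are uncovered after it. By concavity, $(k-k^{1-\rho})^\rho\le k^\rho-\rho$. So there are at most $m^\rho/\rho$ layers. The running time follows by substituting the bound of Lemma 4 into Theorem 1. ∎

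### A.3 Proof of Theorem 3

We construct a weak learner and then boost it. Give each entry the single test with threshold $\theta=1$. Its outcome at $\bar A$ is the label $y_e$.

*Weak learning.* Take any multiset of examples. Decompose it into layers as in Appendix A.2, with $\rho=\alpha/4$ and with $\lambda=1/\mathrm{poly}(d)$ small enough for the two calls below.

On each subgraph, apply Lemma 3 with $q=K=\delta=1$ and all tests declared open. For one of the listed frames,
$$
\mathbb E_e\big[y_e\,a_i^TM_ea_j\big]=\mathbb E_e\gamma_e\ge\mathbb E_e\gamma_e^2>\zeta .
$$
Each $a_p/\sqrt d$ is a convex combination of signed coordinate vectors. By independent rounding, some assignment of signed coordinate vectors $a_p'$ has correlation above $\zeta/d$.

For such an assignment, let $h(i,j)\in[-1,1]$ be $(a_i')^TM_ea_j'$, rounded toward zero to a multiple of $\zeta/(4d)$. The best assignment has $\mathbb E_e[y_eh(e)]\ge3\zeta/(4d)$.

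For each listed frame, apply Lemma 2 with $2d$ options, costs $(1-y_eh(e))/2$ and error $\zeta/(8d)$. Keep the best result. Its correlation is at least $g=\zeta/(2d)$.

All entries have the same test matrix, so $h(i,j)$ is determined by $\mathrm{poly}(r,b)$ bits stored at $i$ and at $j$. In particular, it is defined on unobserved entries too. Combining the subgraphs through their colorings gives a hypothesis with correlation at least $g$ on the whole multiset.

*Boosting.* Given a probability vector $w$ on the $m$ examples, repeat example $e$ exactly $\lceil4mw_e/g\rceil$ times. The uniform distribution on this multiset is within $g/4$ of $w$ in total variation. So the weak learner achieves correlation at least $g/2$ under $w$.

Following Freund and Schapire (1997), let $f$ be the sum of the hypotheses found so far, and take $w_e$ proportional to $\exp(-gy_ef(e)/4)$. Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, each round multiplies the sum of these weights by at most $1-g^2/16$. After $O(g^{-2}\log m)$ rounds the sum is below one, and the sign of $f$ is correct on every example.

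The final classifier is described by
$$\mathcal B=m^{\rho}\log m\cdot n\cdot\mathrm{poly}(r,b,\log n,1/\alpha)$$
bits. By a union bound, with probability at least $1-e^{-n}$, every consistent classifier of this length has error $O((\mathcal B+n)/m)$. Since $\log m=O(m^\rho/\rho)$ and $1/(1-2\rho)\le1+\alpha$, the stated sample size suffices.

Every call to Lemmas 2 and 3 has $1/\xi=\mathrm{poly}(d)$ and $T\le(\log4m)^{O(\alpha^{-2}\log2r)}$. This gives the stated running time. ∎
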